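# Hierarchical Bayesian Persuasion: A Threshold for Loss of Control

Claude

*Autonomous unpublished manuscript*

We study whether the harm done by biased intermediaries accumulates with the depth of a hierarchy. One agent observes the state, a chain of agents successively commit to garblings of her signal, and a receiver with a fixed tie-breaking rule chooses among $m$ actions. Each agent's loss function is within a factor $\Lambda$ of the receiver's, and we consider limits of approximate subgame perfect equilibria. A chain of $n$ agents multiplies the receiver's full-information loss by at most $\Lambda^n$. We show that whether such compounding can occur depends on a threshold of disagreement of order $1/m$. If $m\le 3$ or $\Lambda<1+1/(m-3)$, the multiplier is bounded independently of the length of the chain, its order, and the state space. If $m\ge 6$ and $\Lambda\ge 4^{1/(m-5)}$, the worst-case multiplier is $\Lambda^{n-o(n)}$, already with three states. The bound below the threshold rests on a plank theorem, which we use to construct experiments that no intermediary gains from distorting.

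## 1 Introduction

A report that reaches the head of a firm or an agency has usually passed through many hands. Suppose everyone along the way agrees on what should be done if all the facts were known, but each weighs the possible mistakes a little differently. One such person in the reporting line does little harm. What about a hundred? Does the harm compound from layer to layer, or is there a ceiling that no depth can break? Does the answer depend on the complexity of the decision?

Williamson (1967) based his theory of firm size on compounding: he assumed that a fixed fraction of control is lost at each layer. We ask whether compounding arises when distortion is strategic. We use the model of hierarchical persuasion of Mahzoon (2022). In the binary-action environments that he solves, a few pivotal agents determine the outcome, however long the chain is. He leaves open what happens with richer decisions. We address the payoff version of that question for arbitrary finite action sets.

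Suppose each agent's loss from each action in each state is between $1$ and $\Lambda$ times the receiver's. The *price of hierarchy* is the largest possible ratio of the receiver's equilibrium loss to his loss when he sees everything the first agent sees. With $n$ agents it is at most $\Lambda^n$. Under the tie-breaking rule and the equilibrium concept of Sections 2 and 3, we prove two main results for decisions with $m$ actions.

1. If $m\le3$ or $\Lambda<1+1/(m-3)$, the price is bounded by a constant that depends only on $m$ and $\Lambda$. The same bound holds when biases are independent private information, and in acyclic networks with a single informed agent.
2. If $m\ge6$ and $\Lambda\ge4^{1/(m-5)}$, the price is $\Lambda^{n-o(n)}$. In the worst case, losses compound at the fastest possible exponential rate.

For large $m$, the critical value of $\Lambda-1$ therefore lies between about $1/m$ and $(\ln 4)/m\approx1.39/m$. We do not determine the exact constant. The first result also has an additive form. If no agent's bias between two actions exceeds $\varepsilon$ in any state, a hierarchy of any depth costs the receiver at most $60m^2\varepsilon$.

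The intuition for the ceiling is as follows. An intermediary can change the decision only by blurring the evidence, and blurring is costly to her too. She is tempted only when the receiver is nearly indifferent. The first agent can remove the temptation by adding noise herself, so that each posterior lies deep inside the region of one action. The geometry of these regions guarantees that a given depth can be bought at no more than about $m$ times its value. However, the added noise causes further mistakes, about which the agents disagree, and so it calls for further depth. This feedback dies out when $(m-3)(\Lambda-1)<1$.

Above the threshold, the agents near the top can be chosen so that only two kinds of report get through. The agents below them alternate in which kind they favor. Each must blur the evidence enough to deter her superior from switching the decision back, so the required blurring grows geometrically down the chain.

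**Related Literature.** The framework is that of Kamenica and Gentzkow (2011). Chains of garbling intermediaries were studied independently by Mahzoon (2022) and by Arieli, Babichenko and Sandomirskiy (2022). Both papers characterize equilibrium by a recursion with one step per intermediary. Both note that an experiment which no intermediary wishes to garble gets through, and that this condition is not necessary, because later agents can deter earlier ones. Our first result uses a uniform version of their sufficient condition, and our second exploits the deterrence. Our contribution is the depth-independent bound and the threshold at which it fails. Lipnowski, Mathevet and Wei (2020) study garbling-proof experiments for an inattentive receiver. Yachbes and Tardos (2026) bound the receiver's utility under a single misaligned sender.

Other models of layered organizations have different sources of loss. Calvo and Wellisz (1978) study supervision, McAfee and McMillan (1995) study information rents, and Jackson, Malladi and McAdams (2026) study noisy relaying. Ambrus, Azevedo and Kamada (2013) consider intermediaries without commitment. In Li and Norman (2021), successive senders add information.

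Our geometric lemma belongs to the plank theorems of Bang (1951) and Kadets (2005). The closest result is Corollary 3.3 of Akopyan and Karasev (2012): if a convex body is partitioned according to which of several affine functions is smallest, the cells contain homothetic copies of the body whose ratios sum to at least one. We need a variant in which each cell measures size by its own affine function. We prove it by linear programming duality.

Sections 2 and 3 describe the model and the solution concept. Section 4 establishes the ceiling, Section 5 establishes compounding, and Section 6 concludes. The longer proofs are in the appendices.

## 2 Model

There are $n$ players (she) and a receiver (he). The state $\omega$ is drawn from a common prior on a measurable space $\Omega$. The receiver chooses from a set $\mathcal A$ of at most $m$ actions.

Player 1 commits to an experiment on $\omega$. Then each player $i=2,\dots,n$ in turn commits to an experiment on the signal of player $i-1$. She sees the earlier experiments but no realizations. Signal spaces are finite and freely chosen. The receiver sees all the experiments and the last signal, and then acts.

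Everyone minimizes expected loss. The receiver's loss function is $\ell$ and player $i$'s is $\ell_i$. These are bounded measurable functions from $\Omega\times\mathcal A$ to $[0,\infty)$. The receiver's full-information loss is
$$L^*=\mathbb E\min_a\ell(\omega,a).$$

**Definition 1. (Alignment)** The hierarchy is *$\Lambda$-aligned* if, after multiplying each $\ell_i$ by a positive constant,
$$\ell(\omega,a)\le \ell_i(\omega,a)\le\Lambda\,\ell(\omega,a)\qquad\text{for all } i,\omega,a.$$

One may think of $\omega$ as player 1's imperfect evidence about some underlying facts. The hierarchy is $\Lambda$-aligned if the right decision given the facts costs everyone zero, and each mistake costs each player between $1$ and $\Lambda$ times what it costs the receiver. Then $L^*$ is the cost of the unavoidable mistakes.

**Assumption 1**: The receiver breaks ties by successively minimizing the expectations of a fixed finite list of bounded measurable functions of $(\omega,a)$, and finally by a fixed order on $\mathcal A$.

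We maintain this assumption throughout. It includes Mahzoon's rule of breaking ties in favor of player $n$.

## 3 Equilibrium

The receiver's action is discontinuous in his belief, so exact best responses need not exist. Like Arieli, Babichenko and Sandomirskiy (2022), we use approximate equilibria.

**Definition 2. (Equilibrium Loss)** A profile of pure strategies is an *$\eta$-equilibrium* if after no history can the player to move lower her expected loss by more than $\eta$. An *equilibrium loss* is any limit of the receiver's expected losses in $\eta$-equilibria as $\eta\to0$.

Backward induction yields an $\eta$-equilibrium for every $\eta>0$, so an equilibrium loss always exists. The receiver's loss in any exact pure subgame perfect equilibrium is an equilibrium loss. We do not restrict how the players break ties.

**Definition 3. (Price of Hierarchy)** $P(n,m,\Lambda)$ is the supremum of the ratio of an equilibrium loss to $L^*$, over all $\Lambda$-aligned games with $n$ players, at most $m$ actions, and $L^*>0$.

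Let $L(\pi)$ be the receiver's loss when he observes the experiment $\pi$. The *first-best experiment* announces a minimizer of $\ell(\omega,\cdot)$. It has at most $m$ signals, and its loss is $L^*$.

Fix an $\eta$-equilibrium and an experiment $\pi$. For $2\le i\le n+1$, *play $i$* is the play in which player 1 chooses $\pi$, players $2,\dots,i-1$ pass the signal on unchanged, and players $i,\dots,n$ follow their strategies. Play 1 is the equilibrium path. By deviating, player $i$ can turn play $i$ into play $i+1$.

**Proposition 1. (One Factor per Layer)** In a $\Lambda$-aligned hierarchy, every equilibrium loss is at most $\Lambda^nL^*$.

**Proof**: Let $\pi$ be the first-best experiment, and let $Y_i$ be the receiver's loss in play $i$. Player $i$ loses at least $Y_i$ in play $i$ and at most $\Lambda Y_{i+1}$ in play $i+1$. Hence $Y_i\le\Lambda Y_{i+1}+\eta$. Since $Y_{n+1}=L^*$, the claim follows as $\eta\to0$. $\blacksquare$

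## 4 Tamper-Proof Experiments and Bounded Losses

Consider an experiment $\pi$ and a garbling of it. Let $a$ be the action the receiver would take on seeing the original signal, and let $b$ be the action he takes on seeing the garbled one. These are jointly distributed with $\omega$. We write $\mathbb E[X;E]$ for the expectation of $X$ times the indicator of the event $E$.

**Definition 4. (Tamper-Proof Experiments)** The experiment $\pi$ is *$\Lambda$-tamper-proof* if every garbling of it satisfies
$$\mathbb E[\ell(\omega,b);\,b\ne a]\ \ge\ \Lambda\,\mathbb E[\ell(\omega,a);\,b\ne a].$$

**Proposition 2. (Protection at Any Depth)** Suppose the hierarchy is $\Lambda$-aligned and $\pi$ is $\hat\Lambda$-tamper-proof for some $\hat\Lambda>\Lambda$. Then every equilibrium loss is at most $\Lambda L(\pi)$.

*Player 1 can get a tamper-proof experiment through any chain, so she will not settle for anything much worse.*

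**Proof**: Let $b_i$ be the action in play $i\ge2$, and let $X_i=\mathbb E[\ell(\omega,b_i);\,b_i\ne a]$. Alignment and tamper-proofness give, for every player $h$,
$$(1-\Lambda/\hat\Lambda)X_i\ \le\ \mathbb E[\ell_h(\omega,b_i)-\ell_h(\omega,a)]\ \le\ \Lambda X_i.$$
Player $i$'s incentive constraint therefore implies $(1-\Lambda/\hat\Lambda)X_i\le\Lambda X_{i+1}+\eta$. Since $X_{n+1}=0$ and $n$ is fixed, $X_2\to0$ as $\eta\to0$. The receiver's loss on the equilibrium path is at most player 1's, which is at most $\Lambda L(\pi)+\Lambda X_2+\eta$. $\blacksquare$

It remains to find a tamper-proof experiment with a small loss. This leads to our first main result.

**Proposition 3. (A Ceiling Independent of Depth)** Consider a $\Lambda$-aligned hierarchy with any number of players. Let $\delta=\Lambda-1$ and $\kappa=1-(m-3)\delta$.

a. If $m\ge3$ and $\kappa>0$, every equilibrium loss is at most
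$$\Lambda^{m}\left(1+\frac{60\,m\,\delta}{\kappa^2}\right)^{m-2}L^*.$$

b. If there are two states or two actions, every equilibrium loss is at most $\Lambda^mL^*$, for every $\Lambda\ge1$.

*With two states, with at most three actions, or with disagreement below $1/(m-3)$, the harm is bounded regardless of how many intermediaries there are and how they are ordered.*

**Proof**: We use three lemmas, which are proved in Appendix A.

*Lemma 1*: Let $\Lambda>1$. Every experiment $\pi$ with at most two signals has a $\Lambda$-tamper-proof garbling with loss at most $\Lambda^{m-1}L(\pi)$.

The next lemma is the plank theorem. In its application, $t$ is the noise mixed into a signal by player 1, and $s$ is the further noise added by an intermediary.

*Lemma 2*: Let $B$ be a finite nonempty set. For $b\in B$ and $t\in\mathbb R^k_+$, let $f(t,b)=R(b)+r(t,b)$, where $\min_bR(b)=0$ and each $r(\cdot,b)$ is linear with positive coefficients. Let $a(t)$ minimize $f(t,\cdot)$, with ties broken successively by finitely many functions affine in $t$ and then by a fixed order. For all $e,\iota>0$, there are $a\in B$ and $t\in\mathbb R^k_+$ such that
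$$f(t,a)\le(|B|-1)e+\iota,\qquad\text{and}\qquad a(t+s)=a\ \text{ for all } s\in\mathbb R^k_+\text{ with } r(s,a)\le e.$$

Applying Lemma 2 to all signals at once gives the following alternative.

*Lemma 3*: Let $\Lambda>1$, $m\ge3$ and $\kappa>0$. Let $\pi$ have at least three signals, and suppose $L(\pi)>0$. Then $\pi$ has a garbling with loss at most $(1+60m\delta/\kappa^2)L(\pi)$ that either has fewer signals or is $\Lambda$-tamper-proof.

If $L^*=0$, the proposition follows from Proposition 1. Otherwise, for part (a), take $\hat\Lambda>\Lambda$ with $(m-3)(\hat\Lambda-1)<1$. Start from the first-best experiment and apply Lemma 3 repeatedly, with $\hat\Lambda$ in place of $\Lambda$. After at most $m-2$ applications, the experiment is $\hat\Lambda$-tamper-proof or has at most two signals. In the latter case, apply Lemma 1 with $\hat\Lambda$. Now use Proposition 2 and let $\hat\Lambda\downarrow\Lambda$.

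In part (b), the first-best experiment has at most two signals, so the same argument needs only Lemma 1. $\blacksquare$

Proposition 3 also applies to arbitrary bounded utility functions, with biases measured additively.

**Corollary 1**: Let the players and the receiver have bounded utilities $u_i$ and $u_R$. Write $d_i=u_i-u_R$, and let
$$\varepsilon(\omega)=\max_{i,a,b}\,[d_i(\omega,a)-d_i(\omega,b)].$$
In any limit of $\eta$-equilibria as $\eta\to0$, the receiver's utility is within $60m^2\,\mathbb E\,\varepsilon(\omega)$ of his full-information utility.

**Proof**: For $\delta>0$, define
$$\ell(\omega,a)=\max_bu_R(\omega,b)-u_R(\omega,a)+\frac{\varepsilon(\omega)}{\delta},\qquad \ell_i(\omega,a)=\ell(\omega,a)+\max_bd_i(\omega,b)-d_i(\omega,a).$$
These differ from $-u_R$ and $-u_i$ by functions of $\omega$, so the $\eta$-equilibria are unchanged. The hierarchy is $(1+\delta)$-aligned, and $L^*=\mathbb E\varepsilon/\delta$. Subtract $L^*$ from the bound in Proposition 3 and let $\delta\to0$. The limit is $(m+60m(m-2))\,\mathbb E\varepsilon$ for $m\ge3$, and $2\,\mathbb E\varepsilon$ for $m=2$. $\blacksquare$

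### 4.1 Do Private Biases or Networks Matter?

Consider two variations of the model.

With *private biases*, each player privately knows her loss function. It is drawn from a finite set of functions satisfying Definition 1, independently across players and independently of the state. The receiver's tie-breaking rule remains fixed, and every type of every player must be $\eta$-optimal after every history.

In a *network*, the players and the receiver are the nodes of an acyclic directed graph that contains a path from player 1 to the receiver. Only player 1 observes the state. The players commit publicly in an order consistent with the graph, beginning with player 1. Each chooses a joint experiment from her incoming signals to her outgoing ones.

**Corollary 2**: Proposition 3 holds with private biases, in networks, and with both.

**Proof**: Lemmas 1–3 concern only the receiver, so it suffices to check Propositions 1 and 2. In a network, let player 1 send the signal of $\pi$ along all her outgoing edges, and let passing on mean forwarding everything along all outgoing edges. In play $n+1$ the receiver then learns exactly the signal of $\pi$, and both proofs apply.

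With private biases, let $X_i$ and $Y_i$ include the expectation over the types of players $i,\dots,n$. By independence, every type of player $i$ obtains the same distribution of outcomes by deviating to play $i+1$. Averaging the incentive constraints over her types gives the same recursions. $\blacksquare$

## 5 Compounding Losses

Proposition 3 ignores the possibility that intermediaries restrain one another. One might hope that such restraint yields a ceiling for every $\Lambda$. Our second main result shows that it does not.

**Proposition 4. (Compounding at the Full Rate)** Let $J\ge1$ be an integer, let $m=2J+4$, and suppose $\Lambda^J>1+1/\Lambda$. For every $G\in(1,\Lambda)$ and every $n$, there is a $\Lambda$-aligned game with three states, $m$ actions, $n$ players and $L^*>0$ in which every equilibrium loss is at least
$$G^{\,n-2m}L^*.$$

*Beyond the first $2m$ layers, each additional layer can multiply the receiver's loss by almost $\Lambda$. With six actions, this is possible as soon as $\Lambda$ exceeds the golden ratio.*

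**Proof**: See Appendix B. $\blacksquare$

In the construction, states 1 and 2 each call for an action of their own. State 0 calls for a third kind of action, which comes in $m-2$ nearly equivalent variants. The variant the receiver picks depends on whether the evidence for state 0 is contaminated more by state 1 or by state 2. The players disagree only about the variants.

The top $2m-2$ players eliminate all but two variants, and they make switching between those two multiply the loss by a fixed factor. The remaining players alternate in favoring one variant or the other. Each finds the switch worthwhile until the loss reaches her own cutoff, and these cutoffs grow geometrically down the chain.

Proposition 4 is a worst-case statement about a ratio. The prior, the preferences and the order of the players depend on $n$. We do not claim that the resulting loss is a large share of the total value of information.

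Define the threshold
$$\Lambda^*(m)=\sup\{\Lambda\ge1:\ \sup_nP(n,m,\Lambda)<\infty\}.$$

**Corollary 3**: $\Lambda^*(2)=\Lambda^*(3)=\infty$, and for $m\ge6$,
$$1+\frac1{m-3}\ \le\ \Lambda^*(m)\ \le\ 4^{1/(m-5)}.$$
Moreover, if $m\ge6$ and $\Lambda\ge4^{1/(m-5)}$, then $\lim_{n\to\infty}P(n,m,\Lambda)^{1/n}=\Lambda$.

**Proof**: The lower bounds on $\Lambda^*$ follow from Proposition 3. Let $J=\lfloor(m-4)/2\rfloor\ge(m-5)/2$. If $\Lambda\ge4^{1/(m-5)}$, then $\Lambda^J\ge2>1+1/\Lambda$. Now combine Propositions 1 and 4. $\blacksquare$

## 6 Conclusion

In hierarchical persuasion with one source of information, the possibility of cumulative loss of control depends on how the disagreement $\Lambda-1$ compares with $1/m$. When the disagreement is small on this scale, the informed agent can protect her report against any number of intermediaries at once. When it is moderately larger, losses can compound geometrically, as Williamson assumed. Richer decisions thus require closer agreement if the harm from depth is to be bounded for every hierarchy.

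Several questions remain. We have shown that all limit points of $m(\Lambda^*(m)-1)$ lie in $[1,\ln4]$, but we have not identified a limit. We do not know whether $\Lambda^*(4)$ and $\Lambda^*(5)$ are finite. Finally, our bound covers private information about preferences, but not intermediaries who have evidence of their own about the state.

## 7 Appendix A: Constructing Tamper-Proof Experiments

Let $\pi$ have signals $1,\dots,k$, each of positive probability. For $v\in\mathbb R^k_+$, write
$$\ell(j,b)=\mathbb E[\ell(\omega,b);\text{ signal }j],\qquad \ell(v,b)=\sum_jv_j\,\ell(j,b),\qquad |v|=\sum_jv_j.$$
A garbling is a finite list of vectors in $\mathbb R^k_+$ that sum to $\mathbf 1=(1,\dots,1)$. Each vector is a garbled signal, and its $j$th coordinate is the probability of sending it after signal $j$.

Let $a(v)$ be the receiver's choice at $v\ne0$. Let $a_j=a(\mathbf 1_j)$, where $\mathbf 1_j$ is the $j$th unit vector. By Assumption 1, each set $\{v:a(v)=b\}$ is closed under addition and positive scaling. Summing over garbled signals shows that $\pi$ is $\Lambda$-tamper-proof if
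$$\sum_{j:\,a_j\ne b}v_j\,[\ell(j,b)-\Lambda\,\ell(j,a_j)]\ \ge\ 0\qquad\text{for all }v\ne0,\text{ where } b=a(v).\tag{1}$$

**Proof of Lemma 1**: Let $h$ be the number of values taken by $a(\cdot)$. We prove the bound $\Lambda^{h-1}L(\pi)$ by induction on $h$. If (1) holds, as it does when $h=1$, there is nothing to prove. Otherwise, let $v$ violate (1), and let $b=a(v)$.

If $b=a_1$, then $\ell(2,a_1)<\Lambda\ell(2,a_2)$. The uninformative experiment then has loss at most $\Lambda L(\pi)$, and it is tamper-proof. The case $b=a_2$ is symmetric.

If $b\notin\{a_1,a_2\}$, rescale and relabel so that $v=(1,v_2)$ with $0<v_2\le1$. Consider the garbling with signals $v$ and $(0,1-v_2)$, omitting the second if it is zero. Since $v$ violates (1), this garbling has loss at most $\Lambda L(\pi)$.

Let $w$ be any nonzero nonnegative combination of its signals. Then $v$ is a nonnegative combination of $(1,0)$ and $w$, so $a(w)=a_1$ would imply $b=a_1$. Hence $a_1$ is no longer chosen anywhere, $h$ has decreased, and the induction hypothesis applies. $\blacksquare$

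**Proof of Lemma 2**: *Step 1: ignoring ties.* Let $K=(|B|-1)e$. We find $a$ and $t$ such that $f(t,a)\le K$ and $a$ minimizes $f(t+s,\cdot)$ whenever $s\ge0$ and $r(s,a)\le e$.

Write $r_l(b)$ for the coefficients of $r(\cdot,b)$, and let
$$\rho_{ab}=\max\Big\{0,\ \max_l\Big(1-\frac{r_l(b)}{r_l(a)}\Big)\Big\}.$$
Then $r(s,a)-r(s,b)\le\rho_{ab}\,r(s,a)$ for $s\ge0$. It therefore suffices to show that, for some $a$, the linear program
$$\min_{t\ge0}\ f(t,a)\quad\text{subject to}\quad f(t,b)-f(t,a)\ge e\rho_{ab}\ \text{ for all } b\ne a$$
has value at most $K$.

Suppose every one of these programs has value above $K$, counting infeasibility as $+\infty$. Each dual is feasible at zero. By duality, there are multipliers $\sigma_{ab}\ge0$ such that the operator
$$(Qu)(a)=u(a)+\sum_{b\ne a}\sigma_{ab}\,\big(u(a)-u(b)\big)$$
satisfies
$$Qr_l\ge0\ \text{ for all } l,\qquad (QR)(a)+e\sum_{b\ne a}\sigma_{ab}\rho_{ab}>K\ \text{ for all } a.\tag{2}$$

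At a minimizer $a$ of $u$, we have $(Qu)(a)\le u(a)$. Hence $Qu\ge0$ implies $u\ge0$. It follows that $Q$ is invertible and that $H=Q^{-1}$ has nonnegative entries. The rows of $H$ sum to one, because $Q$ fixes constants.

Fix $a$. We have $H_{aa}>0$, since otherwise $(QH)_{aa}\le0$. Let $h(b)=H_{ba}/H_{aa}$. Then $h(a)=1$, $(Qh)(a)=1/H_{aa}$, and $Qh=0$ away from $a$.

Suppose $Qu\ge0$. The function $u-u(a)h$ vanishes at $a$, and its image under $Q$ is nonnegative away from $a$. It therefore cannot have a negative minimum, so $u\ge u(a)h$. Taking $u\equiv1$ gives $H_{ba}\le H_{aa}$. Taking $u=r_l$ then gives $\rho_{ab}\le1-h(b)$. Consequently,
$$\sum_{b\ne a}\sigma_{ab}\rho_{ab}\ \le\ (Qh)(a)-1\ =\ \frac1{H_{aa}}-1.$$

Choose $o\in B$ with $R(o)=0$. Multiply the second inequality in (2) by $H_{oa}$ and sum over $a$:
$$K<R(o)+e\Big(\sum_a\frac{H_{oa}}{H_{aa}}-1\Big)\le(|B|-1)e=K.$$
This is a contradiction.

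*Step 2: ties.* We use a perturbation like the one in Lemma 3.5 of Akopyan and Karasev (2012). Let $f^\gamma=f+\gamma f_1+\gamma^2f_2+\cdots$, where the $f_j$ are the tie-breaking functions followed by the rank in the fixed order. At any fixed point $u$, the unique minimizer of $f^\gamma(u,\cdot)$ is $a(u)$ for all small $\gamma>0$.

Take $e'>e$ with $(|B|-1)e'<K+\iota$. For small $\gamma$, the linear part $r^\gamma$ of $f^\gamma$ has coefficients bounded away from zero, and the smallest constant term of $f^\gamma$ tends to zero. Subtract that term and apply Step 1 with $e'$ to obtain $a^\gamma$ and $t^\gamma$. The vectors $t^\gamma$ are bounded. Along a sequence $\gamma\to0$, we thus have $a^\gamma=a$ and $t^\gamma\to\hat t$, with $f(\hat t,a)\le(|B|-1)e'$.

Suppose $u>\hat t$ in every coordinate and $r(u-\hat t,a)<e'$. Then eventually $u\ge t^\gamma$ and $r^\gamma(u-t^\gamma,a)\le e'$, so $a(u)=a$. Therefore $t=\hat t+\zeta\mathbf 1$ has the required properties for small $\zeta>0$. $\blacksquare$

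**Proof of Lemma 3**: Write $L=L(\pi)$. Define the regret $R(j,b)=\ell(j,b)-\ell(j,a_j)$, and extend it linearly to $R(v,b)$. Set
$$e=\frac{5\delta L}{\kappa},\qquad D=\frac{6me}{\kappa},\qquad \iota=\min\{e,L/2\},\qquad K=(m-3)e+\iota,\qquad \gamma=1-\frac\kappa2.$$
The increase in loss permitted by the lemma is exactly $2D$. Also, $K\le(m-2)e<D$.

Let $A_j=\{b:R(j,b)\le D\}$. If two of these sets intersect, pooling the two signals raises the loss by at most $2D$, and we are done. Assume that they are disjoint. Since $k\ge3$,
$$\sum_j(|A_j|-1)\le m-3.$$

*Step 1: the garbling.* Let $r(v,b)=R(v,b)+me|v|$. For each $j$, apply Lemma 2 to $B=A_j$ and $f_j(t,b)=R(j,b)+r(t,b)$, with slack $\iota/k$ and the receiver's tie-breaking rule. Note that $f_j(t,b)$ differs from $\ell(\mathbf 1_j+t,b)$ by a term that does not depend on $b$. We obtain $\hat a_j\in A_j$ and $z^j=\mathbf 1_j+t^j$ such that
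$$\sum_j\big[R(z^j,\hat a_j)+me|t^j|\big]\le K\tag{3}$$
and
$$\hat a_j\text{ is the receiver's choice from }A_j\text{ at }z^j+s\text{ whenever } s\ge0\text{ and }r(s,\hat a_j)\le e.\tag{4}$$
Every $b\notin A_j$ has $R(z^j,b)>D>K$. Hence $a(z^j)=\hat a_j$.

By (3), $\sum_j|t^j|<1$. The map $w\mapsto\mathbf 1-\sum_jw_jt^j$ thus sends $[0,1]^k$ into $(0,1]^k$, and by Brouwer's theorem it has a fixed point $w$. The vectors $w_jz^j$ sum to $\mathbf 1$, so they form a garbling. Its loss is
$$L+\sum_jw_jR(z^j,\hat a_j)\le L+K.$$

*Step 2: the garbling satisfies (1).* Since $|z^j|\le2$, we have $\ell(z^j,\hat a_j)\le K+2L$. Hence
$$\delta\,\ell(z^j,\hat a_j)\le(1-\kappa)e+\tfrac52\delta L=\gamma e.$$
Let $\lambda\in\mathbb R_+^k$ be nonzero, and let $b=a(\sum_l\lambda_lz^l)$. Define $g_l=\ell(z^l,b)-\Lambda\ell(z^l,\hat a_l)$, so that
$$g_l\ \ge\ R(z^l,b)-R(z^l,\hat a_l)-\gamma e.\tag{5}$$
We must show that $\sum_{l:\hat a_l\ne b}\lambda_lg_l\ge0$.

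If $b\notin A_l$, then $(1-\gamma)R(z^l,b)>3me\ge K+e+2me$. By (3) and (5),
$$g_l\ \ge\ \gamma R(z^l,b)+2me\ \ge\ \gamma\,r(z^l,b)\ >\ 0.\tag{6}$$
So the only case left is that $b\in A_j\setminus\{\hat a_j\}$ and $\lambda_j>0$ for some $j$, which is necessarily unique. Normalize $\lambda_j=1$, and put
$$s=\sum_{l\ne j}\lambda_lz^l,\qquad d=R(z^j,b)-R(z^j,\hat a_j)\ge0.$$
Since $b$ is chosen at $z^j+s$, (4) implies $r(s,\hat a_j)>e$. Choose $\theta\in(0,1)$ with $r(\theta s,\hat a_j)=e$. By (4), $\hat a_j$ is at least as good as $b$ at $z^j+\theta s$. This says that $d+r(\theta s,b)\ge e$, and so $d+r(s,b)\ge e$. Using (5) for $j$ and (6) for the other signals,
$$g_j+\sum_{l\ne j}\lambda_lg_l\ \ge\ d-\gamma e+\gamma\,r(s,b)\ \ge\ \gamma\,\big(d+r(s,b)-e\big)\ \ge\ 0.\qquad\blacksquare$$

## 8 Appendix B: Proof of Proposition 4

The notation of this appendix is independent of Appendix A. The claim is trivial for $n\le2m$, so assume $n>2m$. Choose $F$, $\lambda$ and $\xi>0$ with
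$$G<F<\lambda<\Lambda,\qquad \lambda^J>1+1/F,\qquad 1+\xi<\min\{G,\ 2,\ \Lambda/\lambda\}.$$

### The decision problem

The states are $0,1,2$. The prior is proportional to $(1,N,N)$, where the integer $N\ge2$ will be chosen last. We multiply all expected losses by $2N+1$. A signal is then a vector $v=(v_0,v_1,v_2)\ge0$ of masses, and the signals of an experiment sum to $(1,N,N)$. For $v\neq 0$, define the *weight* and the *position*
$$|v|=v_0+v_1+v_2,\qquad z(v)=\frac{v_2+v_0/2}{|v|}.$$
For $z\in(0,1)$ and $z'\in[0,1]$, let
$$c(z,z')=\max\Big\{\frac z{z'},\frac{1-z}{1-z'}\Big\}\ \ge\ 1+|z-z'|,$$
with $c=\infty$ when $z'\in\{0,1\}$. Both $z(v)|v|$ and $(1-z(v))|v|$ are nondecreasing in $v$. Hence, when $v_0>0$,
$$v'\ge v\quad\Longrightarrow\quad|v'|\ge|v|\,c\big(z(v),z(v')\big).\tag{7}$$
Any position in $(0,1)$ can be reached with equality in (7) by adding mass of state 1 or of state 2.

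Let $z_j=1-(1+1/F)^{-j/J}$ for $j=0,\dots,J$, and let $\alpha=z_J=1/(1+F)$. The *cut points* $z_1,\dots,z_J,\ \tfrac12,\ 1-z_J,\dots,1-z_1$ divide $[0,1]$ into $M=2J+2$ closed intervals $I_1,\dots,I_M$, numbered from left to right. Write $a=J+1$ and $b=J+2$, so that
$$I_a=[\alpha,\tfrac12],\qquad I_b=[\tfrac12,1-\alpha],\qquad c(\alpha,1-\alpha)=c(1-\alpha,\alpha)=F.$$
Choose affine functions $\varphi_1,\dots,\varphi_M:[0,1]\to[0,1]$ such that $\varphi_d$ attains their minimum exactly on $I_d$. For instance, rescale the pieces of a concave piecewise affine function whose kinks are the cut points.

The actions are the *variants* $1,\dots,M$ and two further actions $g_1,g_2$. Each player has a *type* $(D,\mu,\beta)$, where $D$ is a set of variants, $\mu\ge1$, $\beta\ge0$ and $\mu+\beta\le\lambda$. Types are commonly known. The losses are as follows.

| | State 0 | State 1 | State 2 |
|---|---|---|---|
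| Everyone, action $g_1$ | $N$ | $0$ | $1$ |
| Everyone, action $g_2$ | $N$ | $1$ | $0$ |
| Receiver, variant $d$ | $1+\xi\varphi_d(\frac12)$ | $1+\xi\varphi_d(0)$ | $1+\xi\varphi_d(1)$ |
| Player, variant $d\notin D$ | $1$ | $1$ | $1$ |
| Player, variant $d\in D$ | $\mu+\beta$ | $\mu$ | $\mu$ |

Multiplying the players' losses by $1+\xi$ shows that the hierarchy is $\Lambda$-aligned. Also, $1\le L^*\le1+\xi$. The receiver's loss from variant $d$ at signal $v$ is $|v|(1+\xi\varphi_d(z(v)))$. Thus he chooses $d$ only if $z(v)\in I_d$.

### Limits as $N$ grows

Fix a list of $n$ types that does not depend on $N$, and a tie-breaking rule. For each $N$, fix an arbitrary $(1/N)$-equilibrium. All limits below are along subsequences of $N$.

A *labeled experiment* has one signal $x_d$, possibly zero, for each action $d$. Every outcome is a labeled experiment, with $x_d$ the mass on which $d$ is taken. The *profile* of a labeled experiment is $(x_1,\dots,x_M,q)$, where $q$ is the loss from taking $g_1$ on $x_{g_1}$ and $g_2$ on $x_{g_2}$.

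Player $i$'s loss from an outcome is a linear function $L_i$ of its profile, and this function does not depend on $N$. Everyone's loss is at least $\sum_{d\le M}|x_d|+q$. So outcomes with bounded losses have bounded profiles.

Along a sequence with bounded profiles, $x_{g_1}/N\to(0,1,0)$ and $x_{g_2}/N\to(0,0,1)$. These two signals together contain at most $q/N$ of state 0. In a limit profile, the vector $\sum_{d\le M}x_d$ therefore has state-0 mass one. Its weight $W\ge1$ and its position $z\in(0,1)$ are called the weight and the position of the profile.

A limit profile is *pure with action $d$* if $x_d$ is its only nonzero vector. It is a *target* if, in addition, its position is interior to $I_d$. Given a limit profile $x$ and a point $z'\in(0,1)$ that is not a cut point, let $x[z']$ be the target with position $z'$, weight $Wc(z,z')$, and the same $q$.

Treat the receiver as player $n+1$, and define two families of sets.

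- $T_i$ is the set of limits of profiles of continuation outcomes after histories at which player $i$ moves.
- $S_i$, for $i\ge2$, is the set of targets $y$ with the following property. Whenever player $i$ is handed labeled experiments whose profiles converge to $y$, the profiles of the continuation outcomes converge to $y$.

Thus $T_i$ contains everything that can come out of the chain from $i$ upward, and $S_i$ contains targets that are sure to get through it. Clearly $T_i\subseteq T_{i+1}$. If $x\in T_{n+1}$, every nonzero $x_d$ has its position in $I_d$.

*Lemma 4*:

(i) Every target belongs to $S_{n+1}$.

(ii) If $i\le n$, $x\in T_i$ and $x[z']\in S_{i+1}$, then $L_i(x)\le L_i(x[z'])$.

(iii) Let player $i\in\{2,\dots,n\}$ have type $(D,\mu,\beta)$. Let $y\in S_{i+1}$ have action $d$, weight $W$ and position $z$. Then $y\in S_i$ if $d\notin D$, or if
$$\mu+\beta/W<c\big(z,z(x_{d'})\big)\quad\text{for all }x\in T_{i+1}\text{ and all variants }d'\notin D\text{ with }x_{d'}\ne0.\tag{8}$$

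**Proof**: (i) Suppose the profiles converge to a target with action $d$. On the signal labeled $g_1$, action $g_1$ has bounded loss, and every other action has loss of order $N$. So $g_1$ is chosen for large $N$, and likewise for $g_2$. On the signal labeled $d$, both $g_1$ and $g_2$ have loss of order $N$, and the position is eventually interior to $I_d$. So $d$ is chosen. The remaining signals tend to zero, and the receiver's loss on each is at most twice its weight. They do not affect the limit profile.

(ii) Take continuation outcomes whose profiles converge to $x$. Each is a garbling of what player $i$ receives, so she can produce it herself. The nonzero vector of $x[z']$ equals $\sum_{d\le M}x_d+(0,s_1,s_2)$ for some $s_1,s_2\ge0$. Let her pool the variant signals, and add to the pool a fraction $s_1/N$ of signal $g_1$ and a fraction $s_2/N$ of signal $g_2$. With the pool labeled by the action of $x[z']$, the resulting profiles converge to $x[z']\in S_{i+1}$. Her loss from this deviation thus converges to $L_i(x[z'])$. The claim follows from $(1/N)$-optimality.

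(iii) Hand player $i$ labeled experiments whose profiles converge to $y$. Passing them on gives her $L_i(y)+o(1)$. So the continuation outcomes have bounded profiles, and any limit $x$ satisfies $x\in T_{i+1}$ and $L_i(x)\le L_i(y)$. We show that $x=y$.

The outcomes are garblings of the experiments handed to her. Since losses are bounded, only a fraction $O(1/N)$ of signal $g_1$ or $g_2$ leads to an action other than its label. Similarly, only a fraction $O(1/N)$ of signal $d$ leads to $g_1$ or $g_2$. Along a further subsequence, we conclude that
$$q(x)\ge q(y)\qquad\text{and}\qquad x_{d'}\ge p_{d'}\,y_d\ \text{ for all variants } d',$$
for some probability vector $(p_1,\dots,p_M)$.

Let $u=L_i(y)-q(y)$. Thus $u=W$ if $d\notin D$, and $u=\mu W+\beta$ if $d\in D$. Player $i$'s loss on $x_{d'}$ is at least $p_{d'}u$, with equality only if $x_{d'}=p_{d'}y_d$. This is immediate if $d\notin D$ or $d'\in D$. In the remaining case, the inequality is strict whenever $x_{d'}\ne0$. That is obvious if $p_{d'}=0$, and otherwise it follows from (7) and (8).

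Since $L_i(x)\le L_i(y)$, we get $q(x)=q(y)$ and $x_{d'}=p_{d'}y_d$ for all $d'$. Every nonzero $x_{d'}$ then has position $z$, which lies in no interval other than $I_d$. Hence $x=y$. $\blacksquare$

### The hierarchy

We list the players from the receiver downward. At each point, $T$ and $S$ denote the sets $T_i$ and $S_i$ of the most recently listed player. The parameter $\theta>0$ is small, depending on $n$ and the constants above but not on $N$.

*Step 1: $M+2$ players make all outcomes pure.* The *depth* of a position is its distance from the nearest cut point. Let $C=2/z_1$, so that $c(z,z')\le1+C|z-z'|$ whenever $z'\in[z_1/2,1-z_1/2]$. Choose positive numbers with $6C\theta_0<\theta_1$, $6C\theta_1<\theta_2$ and $\theta_2<\theta$. The players are, in order:

- for each variant $d$, a player of type $(\{1,\dots,M\}\setminus\{d\},\,1+\theta_0,\,0)$;
- a player of type $(\text{odd variants},\,1+\theta_1,\,0)$;
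- a player of type $(\text{even variants},\,1+\theta_2,\,0)$.

By Lemma 4(iii), a player with $\mu\le1+\theta_h$ and $\beta=0$ removes from $S$ no target of depth greater than $\theta_h$.

Let $x\in T$ after these players, with weight $W$ and position $z$. First suppose that $z\in I_d$ has depth greater than $\theta_0$. Apply Lemma 4(ii) to the player associated with $d$ and the target $x[z]$. It gives $\theta_0\sum_{d'\ne d}|x_{d'}|\le0$, where the sum is over variants. So $x$ is pure.

Now suppose that $z$ is within $\theta_0$ of a cut point. If at least half of the weight is on odd variants, then $x$ costs the player who dislikes them at least $W(1+\theta_1/2)+q$. Take $z'$ at distance $2\theta_0$ from the cut point, on its even side. The target $x[z']$ gets through the players above her, and it costs her at most $W(1+3C\theta_0)+q$. This contradicts Lemma 4(ii). If instead at least half of the weight is on even variants, the same argument applies to the last player, with $z'$ at distance $2\theta_1$ on the odd side.

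Thus every profile in $T$ is pure, and $S$ contains all targets of depth at least $\theta$.

*Step 2: $2J$ players eliminate the outer variants.* Add players of types $(\{d\},\lambda,0)$ for $d=1,\dots,J$, in this order. Suppose a profile $x$ with action $d$ is in $T$ after the player who dislikes $d$. The target $x[z_d+\theta]$ has action $d+1$, which no earlier player of this step dislikes. It therefore gets through the players above her. Lemma 4(ii) gives
$$\lambda\le\frac{1-z_{d-1}}{1-z_d-\theta}.$$
This is false for small $\theta$, because the right side tends to $(1+1/F)^{1/J}<\lambda$. Symmetrically, add types $(\{d\},\lambda,0)$ for $d=M,M-1,\dots,J+3$.

Now every profile in $T$ has action $a$ or $b$. All targets with these actions and depth at least $\theta$ remain in $S$.

*Step 3: two players fix the cost of switching.* Add a player of type $(\{a\},\,2(1-\alpha-2\theta),\,0)$. For $z'\ge\frac12$ we have $c(\alpha+\theta,z')\ge2(1-\alpha-\theta)$. So, by (8), targets at position $\alpha+\theta$ remain in $S$. If $x\in T$ has action $a$ and position $z$, then Lemma 4(ii) with $x[\frac12+\theta]$ gives
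$$1-z\ge(1-\alpha-2\theta)(1-2\theta),\qquad\text{and hence}\qquad z\le\alpha+4\theta.$$

Next add a player of type $(\{b\},\mu',0)$, where $\mu'=(1-\alpha-2\theta)/(\alpha+4\theta)$. By the bound just obtained and (8), targets at position $1-\alpha-\theta$ remain in $S$. If $x\in T$ has action $b$ and position $z$, then Lemma 4(ii) with $x[\alpha+\theta]$ gives $z\ge\mu'(\alpha+\theta)$. Both players' multipliers lie in $(1,F)$ for small $\theta$, so their types are admissible.

Call a target *standard* if its position is $\alpha+\theta$ or $1-\alpha-\theta$. All standard targets are in $S$. Their positions, and those of all profiles in $T$, lie in the intervals
$$[\alpha,\ \alpha+4\theta]\qquad\text{and}\qquad[\mu'(\alpha+\theta),\ 1-\alpha],$$
for actions $a$ and $b$ respectively. These intervals shrink to $\alpha$ and $1-\alpha$ as $\theta\to0$. Hence the value of $c$ between a point of one and a point of the other, in either direction, lies in $[F_\theta,F]$, where $F_\theta\to F$.

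*Step 4: the remaining players escalate.* We have used $2m-2$ players, so $s=n-2m+2\ge3$ remain. Let $\beta=\min\{F-1,\lambda-F\}$. Let $d_j=a$ for odd $j$ and $d_j=b$ for even $j$. The $j$th remaining player has type
$$(\{d_j\},\ F-\beta G^{-j},\ \beta),\qquad j=1,\dots,s,$$
and the $s$th is player 1. Take $\theta$ small enough that
$$\beta G^{-s}(1-G/F_\theta)>F-F_\theta.\tag{9}$$

*Claim A: for $j<s$, after the $j$th of these players, $S$ contains every standard target with action $d_j$ and weight $W\ge F_\theta G^{j-1}$.*

Players who do not dislike $d_j$ keep such a target in $S$. For $h\le j$ with $d_h=d_j$, inequality (9) gives
$$F-\beta G^{-h}+\beta/W\ \le\ F-\beta G^{-h}(1-G/F_\theta)\ <\ F_\theta.$$
So (8) holds for each of these players, which proves the claim.

*Claim B: for $j\le s$, after the $j$th of these players, every $x\in T$ with action $d_j$ has weight $W\ge G^j$.*

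Let $y=x[z']$ be the standard target with the other action. Its weight lies between $F_\theta W$ and $FW$. We check that $y$ gets through the players above the $j$th. For $j=1$, this is Step 3. For $j\ge2$, we have $W\ge G^{j-2}$, trivially if $j=2$ and by induction otherwise. So $y$ has action $d_{j-1}$ and weight at least $F_\theta G^{j-2}$, and Claim A applies. Lemma 4(ii) now yields
$$(F-\beta G^{-j})W+\beta\le FW,$$
that is, $W\ge G^j$. This proves the claim.

By Claim B for $j=s-1$ and $j=s$, every profile in $T_1$ has weight at least $G^{s-1}=G^{n-2m+1}$. This holds for every choice of the $(1/N)$-equilibria.

Suppose that for every $N$ some $(1/N)$-equilibrium gives the receiver a loss below $G^{n-2m}L^*$. The profiles of the equilibrium outcomes are then bounded. A limit of them belongs to $T_1$ and has weight at most $(1+\xi)G^{n-2m}<G^{n-2m+1}$, a contradiction.

Hence, for some $N$, every $\eta$-equilibrium with $\eta\le1/N$ gives the receiver a loss of at least $G^{n-2m}L^*$. $\blacksquare$
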